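# THE PRICE OF AN ETIQUETTE: ROUND COMPLEXITY OF SAMPLE-EFFICIENT LEARNING IN ZERO-SUM MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov decision process can be learned from one batch of samples. In zero-sum Markov games, methods whose cost scales with the sum of the action counts, rather than their product, use many rounds of sampling and policy updates. We determine how many are needed. With state set $S$, effective horizon $H$ and normalized accuracy $\varepsilon\le c/\log H$, the answer is

$$\tilde\Theta\big(\min\{|S|,H\}\sqrt{H/\varepsilon}\big).$$

Thus, with enough states, about $H^{3/2}$ rounds are necessary even at nearly constant accuracy, where a matrix game takes polylogarithmically many. The lower bound holds for centralized randomized algorithms and ergodic games. It also bounds the iterations of every policy gradient, actor-critic or best-response method that tolerates inverse-polynomial evaluation error. In the hard game, the opponent can either stall at one state or travel through many, and the costs of preparing for these two threats multiply.

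## 1 INTRODUCTION

Two-player zero-sum Markov games (Shapley, 1953) are the basic model of competitive reinforcement learning. A central question is whether learning them is harder than learning with a single agent.

The paper *Sample-efficient actor-critic algorithms with an etiquette for zero-sum Markov games*, cited below as [E], studies this question for natural actor-critic methods (see also Alacaoglu et al., 2022). Its agents estimate values only for their own actions. They match the single-agent dependence on accuracy by following an *etiquette*: both freeze their policies, collect data, and update on an agreed schedule. Following Perolat et al. (2015), the schedule is nested. It has about $H=1/(1-\gamma)$ outer iterations, and each solves new matrix games through many policy updates.

A single agent that can sample every state needs no such schedule, since one batch suffices (Azar et al., 2013). Two agents also need only one batch if they sample all $|A||B|$ action pairs (Zhang et al., 2020). We ask how long the schedule must be when the budget is proportional to $|A|+|B|$. In particular, can the outer iterations share their work?

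**Contributions.** We show that in the worst case they cannot. Theorem 3.1 forces about $\min\{|S|,H\}$ matrix games to be solved one after another, each taking $\sqrt{H/\varepsilon}$ rounds. Theorem 3.2 gives a matching algorithm. Corollary 3.4 transfers the lower bound to methods with inexact critics. To our knowledge, these are the first matching bounds on how the necessary adaptivity depends on the horizon and the number of states. The main ideas are marked as *insights*, and the proofs are in the appendices.

### 1.1 RELATED WORKS

**Learning in Markov games.** Bai et al. (2020) and Li et al. (2022) obtain sample complexities proportional to $|A|+|B|$ with highly adaptive algorithms. Daskalakis et al. (2020) and Wei et al. (2021) analyze policy gradient methods. Qiao & Wang (2024) use few batches in episodic games, but their bounds scale with $|A||B|$. Their batch lower bound comes from single-agent exploration, which is absent in our setting.

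**Matrix games.** Grigoriadis & Khachiyan (1995) give a sublinear algorithm, and mirror prox uses $\tilde O(1/\varepsilon)$ matrix-vector products (Nemirovski, 2004). Karmarkar et al. (2026) reduce this to $\tilde O(\varepsilon^{-2/3})$. Kornowski & Shamir (2024) and Wu & Fang (2026) prove lower bounds for such products. These do not bound rounds, since a round may contain many products.

For packing and covering problems, relative error can be achieved without polynomial dependence on the range of the entries (Luby & Nisan, 1993; Diakonikolas & Kornowski, 2026). Our construction uses entries of both signs and remains hard under small relative errors.

| Method | Rounds |
|---|---|
| Reflected NAC, from [E, Theorem 3.2] | $\tilde O(\lvert S\rvert H^4/\varepsilon)$ |
| Value iteration with mirror prox | $\tilde O(H^2/\varepsilon)$ |
| Value iteration with Karmarkar et al. (2026) | $\tilde O(H^{5/3}/\varepsilon^{2/3})$ |
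| Theorems 3.1 and 3.2 | $\tilde\Theta(\min\{\lvert S\rvert,H\}\sqrt{H/\varepsilon})$ |

Table 1: The middle rows use exact products and solve each matrix game to accuracy $\varepsilon/H$.

**Techniques.** The lower bound borrows the midpoint recursion of alternating computation (Chandra et al., 1981), dispute resolution from refereed games (Feige & Kilian, 1997), and pointer chasing (Nisan & Wigderson, 1993). For few states, the algorithm adapts the balanced-point method of Chen et al. (2024) to inexact evaluations. Its matrix-game routine draws on sampling and reweighting (Clarkson, 1995) and the variable proximal steps of Karmarkar et al. (2026). That routine is only a tool here. The contribution we claim is the dependence on $H$ and $|S|$.

## 2 PRELIMINARIES

**Notation.** The game has states $S$, action sets $A,B$, transition kernel $P$, rewards $r(s,a,b)\in[-1,1]$ and discount factor $\gamma$. Put $n=|A|+|B|$ and $H=1/(1-\gamma)$. The min player uses a stationary policy $x$, and the max player uses $y$. Values are normalized:

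$$V^{x,y}(s)=(1-\gamma)\,\mathbb E_{x,y}\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t,b_t)\,\Big|\,s_0=s\Big].$$

Accuracy $\varepsilon$ here is therefore accuracy $H\varepsilon$ in [E]. We write $\mathcal U$ for the uniform distribution on $S$, $\Delta$ for a simplex and $\|\cdot\|$ for the sup norm. Tildes hide polylogarithmic factors in $n,|S|,H,1/\varepsilon$ and the inverse failure probability. For $V\in[-1,1]^S$, define

$$M_s^V(a,b)=(1-\gamma)r(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)V(s').$$

Shapley's operator $(\mathcal TV)(s)=\operatorname{val}(M_s^V)$ is a $\gamma$-contraction with fixed point $V^\star$.

**Nash equilibrium.** We use two error measures:

$$\mathrm{Err}(x)=\mathbb E_{s\sim\mathcal U}\big[\max_yV^{x,y}(s)-V^\star(s)\big],$$

$$\mathrm{Gap}(x,y)=\max_s\big[\max_{y'}V^{x,y'}(s)-\min_{x'}V^{x',y}(s)\big].$$

The first is the one-sided criterion of [E], and $\mathrm{Err}(x)\le\mathrm{Gap}(x,y)$. We prove the lower bound for Err and the upper bound for Gap.

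**Interaction procedure.** In a *round*, the algorithm submits a list of queries $(s,a,b)$, chosen using earlier rounds and its own randomness. Each query returns the reward and an independent next state. We count rounds and queries, but not computation. An algorithm is *sample-efficient* if it makes at most $n\cdot\mathrm{poly}(|S|,H,1/\varepsilon,\log n)$ queries.

Our hard games satisfy the ergodicity assumption of [E] for all policies.

**Assumption 1.** *Every stationary policy pair has a unique stationary state distribution, and this distribution gives each state probability at least $\underline\rho>0$.*

## 3 A ROUND-OPTIMAL ETIQUETTE

**Our approach.** The algorithm has two stages. Only the first uses samples.

**Stage 1.** Given $V$, the routine of Lemma 3.8 solves all the matrix games $M_s^V$ in parallel. It returns policies $x,y$ and a vector $U\in[-1,1]^S$ such that

$$\max_b(x_s^\top M_s^V)_b-\alpha\le U(s)\le\min_a(M_s^Vy_s)_a+\alpha\quad\text{for all }s.\tag{1}$$

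**Stage 2.** We correct $U$ so that all evaluations so far are consistent with one contraction. We then select the next $V$. For $\sigma=\pm1$, define the pyramid

$$\Pi_s^\sigma(V)=\{v:\sigma(v(s)-V(s))=\|v-V\|\}.$$

A point $V$ is *balanced* for a set $\mathcal C$ if $\mathcal C\cap\Pi_s^+(V)$ and $\mathcal C\cap\Pi_s^-(V)$ have equal volume for every $s$.

---

**Algorithm 1** Two-stage etiquette

**Require:** $\alpha=\varepsilon/(8H)$, $\tilde U_0=0$, $\mathcal C_1=[-1,1]^S$.

For $j=1,2,\dots$:

1. If $|S|\ge H$, set $V_j=\tilde U_{j-1}$. Otherwise, let $V_j\in[-1,1]^S$ be balanced for $\mathcal C_j$.
2. **Stage 1.** Compute $(x,y,U_j)$ satisfying (1) for $V_j$.
3. **Stage 2.** For each $s$, let $\tilde U_j(s)$ be the number nearest to $U_j(s)$ subject to $|\tilde U_j(s)-\tilde U_i(s)|\le\gamma\|V_j-V_i\|$ for all $1\le i<j$.
4. If $\|\tilde U_j-V_j\|\le\alpha$, return $(x,y)$.
5. Let $\sigma_s$ be the sign of $\tilde U_j(s)-V_j(s)$, with ties positive. Set $\mathcal C_{j+1}=\mathcal C_j\cap\bigcup_s\Pi_s^{\sigma_s}(V_j)$.

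---

### 3.1 MAIN RESULTS

**Theorem 3.1.** *(Lower bound) There are absolute constants $c,C>0$ with the following property. Let $|S|\ge10$, $H\ge4$, $0<\varepsilon\le c$ and $\Lambda\ge1$. Put $d=\lceil\log_2(64\Lambda H^2/\varepsilon)\rceil$. There is a distribution over games with $\log n\le Cd^2$, all satisfying Assumption 1 with $\underline\rho=1/(H|S|)$, for which the following holds.*

*Any algorithm that makes at most $\Lambda n$ queries in expectation on each game, and uses fewer than*

$$c\,\min\{\lceil |S|/d\rceil,H\}\,(H/\varepsilon)^{1/2-C\varepsilon}$$

*rounds, achieves $\mathrm{Err}(x)\le\varepsilon$ with probability at most $5/8$. This remains true if every query returns the entire distribution $P(\cdot|s,a,b)$.*

**Theorem 3.2.** *(Upper bound) Let $\varepsilon,\delta\in(0,1/2)$. On every game, with probability at least $1-\delta$, Algorithm 1 returns policies with $\mathrm{Gap}(x,y)\le\varepsilon$. It uses*

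$$O\big(\min\{|S|,H\}\sqrt{H/\varepsilon}\,\log n\,\log(H/\varepsilon)\big)$$

*rounds and $\tilde O\big(n|S|\min\{|S|,H\}(H/\varepsilon)^{9/2}\big)$ queries.*

**Corollary 3.3.** *(Round complexity) Let $|S|\ge10$, $H\ge4$ and $\varepsilon\le c/\log H$. Sample-efficient algorithms with success probability $2/3$ have worst-case round complexity $\tilde\Theta(\min\{|S|,H\}\sqrt{H/\varepsilon})$, for both Err and Gap.*

Fixing one player's policy induces an MDP for the other. The two MDPs induced by a policy pair determine its values, each player's own action values and policy gradient, and both best responses. The next result allows a critic that approximates all of these.

**Corollary 3.4.** *(Iteration complexity) In the same range, let $\Gamma=(|S|H/\varepsilon)^p$ for a fixed $p$. Suppose that in each iteration a method selects up to $\Gamma$ policy pairs and receives the rewards and kernels of their induced MDPs, with entrywise error at most $1/\Gamma$. If it achieves $\mathrm{Err}(x)\le\varepsilon$ with probability $2/3$ for all such errors, then it needs $\tilde\Omega(\min\{|S|,H\}\sqrt{H/\varepsilon})$ iterations in the worst case.*

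**Scope.** For polynomial $\Lambda$, the hard games have quasi-polynomially many actions. For fixed $\varepsilon$, the exponents of $H$ in the two theorems differ by $O(\varepsilon)$. We have not optimized the sample exponent, and we do not claim that balanced points can be computed efficiently. Appendix C transfers both bounds to the steady-state sampling model of [E].

### 3.2 ANALYSIS

**Proof sketch.** We hide a computation whose steps must be carried out in order. A recursive gadget packs about $\sqrt{H/\varepsilon}$ steps into one state. The transitions then link about $\min\{|S|,H\}$ gadgets while losing only a constant factor in value.

We first build a game with discount factor $\gamma_0=\gamma^2$ and add ergodicity afterwards. Its horizon $H_0=1/(1-\gamma_0)$ lies in $[H/2,H]$. Set

$$\theta=256\varepsilon,\qquad \omega=\frac{1+\theta}{1-\theta},\qquad \Sigma=\{0,1\}^d,\qquad D=\min\Big\{\lfloor H_0\rfloor,\,1+\Big\lfloor\frac{|S|-10}{4d}\Big\rfloor\Big\}.$$

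Take $c$ small enough that $\theta\le1/48$. Let $\ell\ge0$ be the largest even integer for which $m=2(2\omega)^\ell$ satisfies

$$24\,\theta m^2\le H_0.\tag{2}$$

**Gadgets.** A gadget $G$ consists of actions for both players and a relation "beats" between opposing actions. One player is its *owner*. Some of the owner's actions are *outputs*, each with a public *tag* in $\Sigma$. The gadget has a hidden *result* $\lambda(G)\in\Sigma$.

All gadgets share a *pool* of $n_0$ actions of the max player. Nothing beats a pool action.

- A gadget of depth $0$ is a *cell*, owned by the min player. It has one output for each tag. Its result is a hidden *label*, and it has a hidden *key* in the pool. The key beats every output whose tag differs from the label.
- A gadget of depth $t+1$ has children $G_*$ and $(G_\beta)_{\beta\in\Sigma}$ of depth $t$, disjoint except for the pool. Its owner is the player who does not own the children. Its outputs are new actions $(\beta,\beta')\in\Sigma^2$, tagged $\beta'$. The output $(\beta,\beta')$ is beaten by the outputs of $G_*$ with tag other than $\beta$, and by the outputs of $G_\beta$ with tag other than $\beta'$. The result is $\lambda(G)=\lambda(G_{\lambda(G_*)})$.

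For nonnegative weights $w$ on one player's actions and an opposing action $j$, define

$$\mathrm{marg}_w(j)=\sum_{i\text{ beats }j}w_i-\omega\sum_{j\text{ beats }i}w_i.$$

Call $w$ *safe* if all its margins in the gadget are nonnegative.

**Lemma 3.5.** *(Certificates) A gadget $G$ of depth $t$ has safe weights $u$ for its owner and $w$ for the other player, each of total mass at most $2(2\omega)^t$, such that:*

1. *$u$ gives weight $1$ to one output tagged $\lambda(G)$, and weight $0$ to all other outputs;*
2. *$\mathrm{marg}_w(j)\ge1$ for every output $j$ with a different tag.*

> **Insight 1.** *Large payoffs must be implemented by absorbing transitions, which forfeit the value of the current state. This is why losses are weighted by $\omega>1$. A linear chain of constraints would pay this factor at every step. The recursion pays it only $\ell$ times for $2^\ell$ steps.*

**The hard game.** For $h\in\{1,\dots,D\}$ and $\beta\in\Sigma$, take a gadget $G_{h,\beta}$ of depth $\ell$. The min player owns it because $\ell$ is even. All labels and keys are independent and uniform. Define

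$$\beta_0=0^d,\qquad \beta_h=\lambda(G_{h,\beta_{h-1}}).$$

There are three kinds of states.

- The *sinks* $\bot_{-1},\bot_0,\bot_1$ are absorbing and pay $-1,0,1$. All other rewards are zero.
- The *claim* $(h,i,\sigma)$, with $\sigma\in\{0,1\}$, asserts that $\beta_h(i)=\sigma$. We include all claims for $1\le h<D$, and the two claims with $h=D$, $i=1$. We identify $(0,i,\sigma)$ with $\bot_\sigma$.
- All remaining states are *entry states*. There are at least $|S|/2$ of them, since $5+2d(D-1)\le|S|/2$.

At the claim $(h,i,\sigma)$, the min player names some $\beta\in\Sigma$ and plays an action $a$ of $G_{h,\beta}$. The max player either plays a pool action $b$, or names some $\beta'$ and plays $b$. In the second case, $b$ is a non-pool action of $G_{h,\beta'}$, `pass`, or `demand`.

If the max player names $\beta'\ne\beta$, there is a *dispute*. The next state is $(h-1,i',\beta(i'))$, where $i'$ is the first position at which the names differ.

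Otherwise, define a score $g$. For `demand`, let

$$g=\tfrac1m-\mathbf 1\{a\text{ is an output of }G_{h,\beta}\text{ whose tag has bit }i\text{ equal to }\sigma\}.$$

For every other $b$, let $g=1$ if $b$ beats $a$, let $g=-1$ if $a$ beats $b$, and let $g=0$ otherwise. The game moves to $\bot_{\operatorname{sign}g}$ with probability $|g|$, and otherwise stays where it is.

All layers have the same layout, so we use the same action sets at every state. At an entry state, naming $\beta$ moves the min player to $(D,1,\beta(1))$, whatever the opponent does. Finally, let $n_0$ be the total number of non-pool actions, so that $n=2n_0$.

**Lemma 3.6.** *(Values) With discount factor $\gamma_0$, true claims have value at most $0$, and false claims have value at least $\theta/16$.*

> **Insight 2.** *By agreeing on the name, the max player can stall and accumulate an advantage of order $1/m^2$ per step. This permits $m\approx\sqrt{H/\varepsilon}$. If the min player avoids this by lying, a dispute moves play down a layer in a constant expected number of steps. This permits $D\approx H$. Both threats use the full horizon.*

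**Lemma 3.7.** *(Sequentiality) An algorithm with at most $\Lambda n$ expected queries and fewer than $D2^\ell$ rounds guesses $\beta_D(1)$ with probability at most $5/8$, even if queries return exact transition distributions.*

The upper bound rests on the next two lemmas.

**Lemma 3.8.** *(Stage 1) Suppose that entries of $M\in[-1,1]^{A\times B}$ can be sampled without bias in $[-1,1]$. For $\alpha\in(0,1)$, one can find $x,y,U$ satisfying (1) for $M$, with probability $1-\delta$, using $O(\alpha^{-1/2}\log n)$ rounds and $\tilde O(n\alpha^{-9/2})$ samples.*

**Lemma 3.9.** *(Stage 2) If all calls to Stage 1 succeed, Algorithm 1 is well defined and stops within $O(\min\{|S|,H\}\log(H/\varepsilon))$ iterations. Its output satisfies $\mathrm{Gap}(x,y)\le\varepsilon$.*

> **Insight 3.** *Uncorrected errors of size $\alpha$ can leave a Bellman residual of order $H\alpha$. After correction, the evaluations are exact values of a contraction. Its residual can be made small without increasing the accuracy of Stage 1.*

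## REFERENCES

[E] Sample-efficient actor-critic algorithms with an etiquette for zero-sum Markov games. Manuscript.

Alacaoglu, Viano, He, Cevher. A natural actor-critic framework for zero-sum Markov games. ICML, 2022.

Azar, Munos, Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

Bai, Jin, Yu. Near-optimal reinforcement learning with self-play. NeurIPS, 2020.

Chandra, Kozen, Stockmeyer. Alternation. JACM, 1981.

Chen, Li, Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC, 2024.

Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.

Daskalakis, Foster, Golowich. Independent policy gradient methods for competitive reinforcement learning. NeurIPS, 2020.

Diakonikolas, Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

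Feige, Kilian. Making games short. STOC, 1997.

Gale, Kuhn, Tucker. On symmetric games. Contributions to the Theory of Games, 1950.

Grigoriadis, Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Operations Research Letters, 1995.

Karmarkar, O'Carroll, Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

Kornowski, Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024, revised version.

Li, Chi, Wei, Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. NeurIPS, 2022.

Luby, Nisan. A parallel approximation algorithm for positive linear programming. STOC, 1993.

Nemirovski. Prox-method with rate of convergence O(1/t). SIAM Journal on Optimization, 2004.

Nisan, Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.

Perolat, Scherrer, Piot, Pietquin. Approximate dynamic programming for two-player zero-sum Markov games. ICML, 2015.

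Qiao, Wang. Near-optimal reinforcement learning with self-play under adaptivity constraints. arXiv:2402.01111, 2024.

Shalev-Shwartz, Ben-David. Understanding Machine Learning. Cambridge University Press, 2014.

Shapley. Stochastic games. PNAS, 1953.

Wei, Lee, Zhang, Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. COLT, 2021.

Wu, Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

Zhang, Kakade, Başar, Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. NeurIPS, 2020.

## A PROOFS FOR THE LOWER BOUND

### A.1 PROOF OF LEMMA 3.5

For a cell, let $u$ be the unit weight on the correctly tagged output, and let $w$ be the unit weight on the key. Neither action is beaten, so both properties hold.

For a deeper gadget, put $\beta^*=\lambda(G_*)$. Let $(u_1,w_1)$ and $(u_2,w_2)$ be the certificates of $G_*$ and $G_{\beta^*}$. Define

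$$u=e_{(\beta^*,\lambda(G))}+\omega(w_1+w_2),\qquad w=u_1+u_2,$$

where $e$ denotes a unit weight.

The four child certificates remain safe in $G$. Indeed, different children share only the pool, pool actions are never beaten, and the new outputs beat nothing in $G$. Margins are linear in the weights, so $w$ is safe.

The new action used by $u$ is beaten only by wrongly tagged outputs of $G_*$ and $G_{\beta^*}$. It contributes $-\omega$ to each of their margins, while $\omega(w_1+w_2)$ contributes at least $\omega$. Thus $u$ is safe, and property 1 holds.

Now take an output $(\beta,\beta')$ with $\beta'\ne\lambda(G)$. If $\beta\ne\beta^*$, the output used by $u_1$ beats it. If $\beta=\beta^*$, the output used by $u_2$ beats it. This proves property 2.

The masses are bounded by $m_t$, where $m_0=1$ and $m_{t+1}=1+2\omega m_t$. Since $m_{t+1}+1\le2\omega(m_t+1)$, we have $m_t\le2(2\omega)^t$. ∎

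### A.2 PROOF OF LEMMA 3.6

We use the usual comparison principle. Fix $x$, and suppose that $\Phi(s)\ge(1-\gamma_0)r(s)+\gamma_0\mathbb E\Phi(s')$ for every opposing action, on a set of states that play cannot leave. Iterating gives $V^{x,y}\le\Phi$ there for every $y$. The reversed statement holds for a fixed $y$.

Set $\Phi(\bot_j)=j$, which gives equality at the sinks. In layer $h$, let $u,w$ be the certificates of $G_{h,\beta_{h-1}}$.

**True claims.** Set $\Phi=0$ on true claims. The min player names $\beta_{h-1}$ and draws $a$ from $u/\|u\|_1$. Every dispute leads to a true claim.

Without a dispute, $\mathbb E\Phi(s')=\mathbb Eg$. Against a gadget action, including a pool action, safety gives $\mathbb Eg\le0$. Against `pass`, the score is zero. Against `demand`, the claim is true, so property 1 gives $\mathbb Eg=1/m-1/\|u\|_1\le0$. Hence true claims have value at most zero.

**False claims.** Set $\Phi=v_h:=\theta\gamma_0^{2h}$ on the false claims of layer $h\ge1$. The false claims of layer $0$ have $\Phi=1\ge v_0$.

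The max player plays `pass` with probability $1/2$. Otherwise, it draws an action in proportion to $w+\omega^{-1}e_{\texttt{demand}}$. With every non-pool action it names $\beta_{h-1}$.

Suppose that the min player names $\beta\ne\beta_{h-1}$. With probability at least $1/2$, a dispute leads to a false claim of layer $h-1$. Otherwise a pool action is played, and the game either stays or moves to $\bot_1$. Therefore

$$\gamma_0\mathbb E\Phi(s')\ge\gamma_0\frac{v_{h-1}+v_h}{2}\ge\gamma_0\sqrt{v_{h-1}v_h}=v_h.$$

Suppose instead that the min player names $\beta_{h-1}$ and plays $a$. Write $g_+,g_-$ for the positive and negative parts of the score. Then

$$\mathbb E\Phi(s')-v_h=\mathbb E[g-v_h|g|]\ge\mathbb E[g-\theta|g|]=(1-\theta)\,\mathbb E[g_+-\omega g_-].$$

Sum $g_+-\omega g_-$ with the weights $w+\omega^{-1}e_{\texttt{demand}}$. There are two cases.

- If $a$ is an output whose tag supports the claim, its tag is wrong. The sum is $\mathrm{marg}_w(a)-(1-1/m)\ge1/m$.
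- For every other $a$, the sum is $\mathrm{marg}_w(a)+1/(\omega m)\ge1/(\omega m)$.

The total weight is at most $2m$. Using $\omega\le2$, $1-\theta\ge2/3$ and (2), we obtain

$$\mathbb E\Phi(s')-v_h\ge\frac{1-\theta}{4\omega m^2}\ge\frac1{12m^2}\ge\frac{2\theta}{H_0}.$$

Since $\gamma_0\ge1/2$, this gives $\gamma_0\mathbb E\Phi(s')\ge\gamma_0v_h+(1-\gamma_0)\theta\ge v_h$.

Thus false claims of layer $h$ have value at least $v_h$. Finally, $h\le H_0$ and $H_0\ge2$ imply $v_h\ge\theta(1-1/H_0)^{2H_0}\ge\theta/16$. ∎

### A.3 PROOF OF LEMMA 3.7

**The hidden path.** The path of a cell is the cell itself. The path of a deeper gadget is the path of $G_*$ followed by that of $G_{\lambda(G_*)}$. By induction, a gadget's result is the label of the last cell on its path.

Concatenate the paths of $G_{h,\beta_{h-1}}$ for $h=1,\dots,D$. This gives distinct cells $c_1,\dots,c_N$, where $N=D2^\ell$. Condition (2) implies $4^\ell\le H/\varepsilon$, so $N\le H^2/\varepsilon$. The path has three properties.

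1. The labels of $c_1,\dots,c_{t-1}$ determine $c_t$.
2. Given those labels, different labels of $c_t$ lead to different cells $c_{t+1}$. Indeed, $c_{t+1}$ lies in a child or next-layer gadget indexed by that label.
3. The label of $c_N$ is $\beta_D$.

**Few cells are opened.** A query *probes* a cell if it pairs one of the cell's outputs with a pool action. It *opens* the cell if that pool action is the key. A query that opens no cell has an answer that does not depend on the labels. A query that opens a cell has an answer that depends on no other cell's label.

Fix all labels, and order the queries within each round. Condition on the previous answers and on which previous probes opened their cells. The key of an unopened cell is then uniform among the pool actions not yet tried for it. A probe to an unopened cell with fewer than $n_0/2$ earlier probes therefore opens it with probability at most $2/n_0$.

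If there are $Q$ queries, at most $2Q/n_0$ cells receive $n_0/2$ or more probes. Hence, for every fixed labeling, the expected number of opened cells is at most

$$4\,\mathbb EQ/n_0\le8\Lambda.\tag{3}$$

**Cells are opened in order.** For $t<N$, let $E_t$ be the event that $c_{t+1}$ is opened in some round, while $c_t$ was not opened in any earlier round.

Form a second labeling by overwriting the label of $c_t$ with $0^d$. By property 1, the original label of $c_t$ is uniform and independent of this second labeling. Run the algorithm on both labelings with the same keys and random bits. The two runs submit identical queries up to and including the first round that opens $c_t$.

On $E_t$, the original cell $c_{t+1}$ is therefore opened in the second run. By property 2, each cell opened in that run equals $c_{t+1}$ for at most one value of the overwritten label. Thus (3) gives $\Pr(E_t)\le8\Lambda2^{-d}$, and

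$$\Pr\Big(\bigcup_{t<N}E_t\Big)\le8N\Lambda2^{-d}\le\frac18.$$

Outside this event, $c_t$ cannot be opened before round $t$, so $c_N$ is never opened. The output then equals that of the run in which the label of $c_N$ is overwritten. That run is independent of $\beta_D$ and guesses its first bit with probability $1/2$. The total success probability is at most $5/8$. ∎

### A.4 PROOFS OF THEOREM 3.1 AND THE COROLLARIES

**A good policy reveals the bit.** Suppose that $x$ moves from an entry state to the false claim with probability $\pi$. At both successors, $\max_yV^{x,y}\ge V^\star$. By Lemma 3.6, the error at this entry state is at least $\gamma_0\pi\theta/16\ge\pi\theta/32$.

Let $\bar\pi$ be the average of $\pi$ over entry states. Errors at other states are nonnegative, so

$$\mathrm{Err}(x)\ge\bar\pi\theta/64=4\varepsilon\bar\pi.$$

If $\mathrm{Err}(x)\le\varepsilon$, then $\bar\pi\le1/4$, and the bit that $x$ favors on average is $\beta_D(1)$. With fewer than $D2^\ell$ rounds, Lemma 3.7 bounds the probability of this event by $5/8$.

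**Ergodicity.** Let $P_0,V_0$ denote the kernel and values of the game just analyzed. The final game has discount factor $\gamma$ and kernel $P=\gamma P_0+(1-\gamma)\mathcal U$. It satisfies Assumption 1 with $\underline\rho=1/(H|S|)$. Exact queries to $P$ and $P_0$ are equivalent.

For any policy pair, write bars for averages under $\mathcal U$. The Bellman equation is

$$V=(1-\gamma)r+\gamma^2P_0V+\gamma(1-\gamma)\bar V\mathbf 1.$$

It follows that $V=(V_0+\gamma\bar V\mathbf 1)/(1+\gamma)$, and hence $\bar V=\bar V_0$. Optimal policies and best responses can be chosen optimal at all states simultaneously, so

$$\mathrm{Err}(x)=\max_y\bar V^{x,y}-\min_{x'}\max_y\bar V^{x',y}.$$

Thus Err is the same in both games.

**Parameters.** Maximality of $\ell$ gives $(2\omega)^\ell=\Omega(\sqrt{H/\varepsilon})$. Also, $\omega\le e^{3\theta}$ and $\ell\le\log(H/\varepsilon)$. Therefore

$$2^\ell=\Omega\big((H/\varepsilon)^{1/2-768\varepsilon}\big),\qquad D=\Omega\big(\min\{\lceil|S|/d\rceil,H\}\big).$$

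By induction, a gadget of depth $t$ has at most $(2|\Sigma|)^{t+2}$ non-pool actions. Hence $\log n=O(d(\ell+1))=O(d^2)$. This proves Theorem 3.1. ∎

**Corollary 3.3.** Given a sample-efficient algorithm, take $\Lambda=(|S|H/\varepsilon)^q$ with a sufficiently large constant $q$. On the hard games, $\log n=O(q^2\log^2(|S|H/\varepsilon))$, so the algorithm's budget is at most $\Lambda n$. For $\varepsilon\le c/\log H$, we have $(H/\varepsilon)^{C\varepsilon}=O(1)$. Theorems 3.1 and 3.2 now match up to logarithms. ∎

**Corollary 3.4.** We may assume that there are at most $H^2/\varepsilon$ iterations. Simulate each iteration in one round. For each policy pair, state and own action, make $O(\Gamma^2\log(n\Gamma|S|H/\varepsilon))$ queries, drawing the opposing action from its policy.

By Hoeffding's inequality, all empirical rewards and transition probabilities are within $1/\Gamma$ with probability at least $0.99$. The simulation is sample-efficient and succeeds with probability at least $2/3-0.01>5/8$. The preceding lower bound applies. ∎

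## B PROOFS FOR THE UPPER BOUND

### B.1 PROOF OF LEMMA 3.8

**Removing noise.** For each entry, consider the average of $O(\alpha^{-2}\log(n/\delta))$ samples. We draw it only when the entry is first needed. With probability $1-\delta/2$, the full table $\hat M$ of these averages is entrywise within $\alpha/2$ of $M$.

It suffices to find $x,y$ with duality gap at most $\alpha/2$ in $\hat M$, and to return $U=\max_b(x^\top\hat M)_b$. From now on we condition on $\hat M$.

**Symmetrization.** Following Gale et al. (1950), let $L=(\hat M+2)/3$ entrywise, so that its entries lie in $[1/3,1]$. Define a skew-symmetric matrix $K$ of order $n+1$ by

$$K(X,Y,t)=\big(t\mathbf 1-LY,\ \ L^\top X-t\mathbf 1,\ \ \mathbf 1^\top Y-\mathbf 1^\top X\big).$$

Suppose that $(X,Y,t)\in\Delta$ and that every coordinate of $K(X,Y,t)$ is at most $\xi\le1/42$. Then

$$\|X\|_1/3\le t+\xi,\qquad t-\xi\le\|Y\|_1\le\|X\|_1+\xi.$$

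These inequalities give $1\le5\|Y\|_1+7\xi$, so $\|Y\|_1\ge1/6$ and $\|X\|_1\ge1/7$. Let $x,y$ be the normalizations of $X,Y$. We have

$$\|X\|_1\max L^\top x\le t+\xi\le\|Y\|_1\min Ly+2\xi\le\|X\|_1\min Ly+3\xi.$$

Thus the duality gap is at most $21\xi$ in $L$ and $63\xi$ in $\hat M$. Put $\kappa=\sqrt\alpha/42$. It is enough to achieve $\xi=14\kappa^2$.

**One iteration.** We maintain $Z\ge0$, initially zero, and the potential $W=\sum_i e^{(KZ)_i}$. All columns in the support of $Z$ have been read, so the distribution $p_i=e^{(KZ)_i}/W$ is known.

Draw $k$ independent indices from $p$. Let $\hat p$ be their empirical distribution and $J$ its support. In one round, read the rows and columns indexed by $J$. Let $K'$ agree with $K$ on these rows and columns and vanish elsewhere.

For $\zeta=(w,u)\in[0,2]^J\times\kappa\Delta$, define

$$z(\zeta)=(\hat p_iw_i)_i+u,\qquad \psi(\zeta)=\kappa\,\mathbb E_{\hat p}(w_i-1)^2.$$

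The function $z(\zeta')^\top K'z(\zeta)-\psi(\zeta')+\psi(\zeta)$ is concave in $\zeta'$, convex in $\zeta$, and zero when $\zeta'=\zeta$. By the minimax theorem, we can choose $\zeta$ so that its maximum over $\zeta'$ is nonpositive. With $\phi(g)=\max_{0\le w\le2}\{wg-\kappa(w-1)^2\}$, this says

$$\mathbb E_{\hat p}\,\phi((K'z)_i)+\kappa\max_i(K'z)_i+\psi\le0.\tag{4}$$

By Carathéodory's theorem, there is $u'\in\kappa\Delta$ with at most $k+1$ nonzero entries and $(Ku')_J=(Ku)_J$. Finding it uses only known rows. Put $z'=z-u+u'$, and read its remaining columns in a second round.

The vector $g=Kz'$ equals $K'z$ on $J$ and differs from it by at most $2\kappa$ elsewhere. Let $\mu=\max_i g_i$. Since $z'^\top g=0$ and $z'\ne0$, we have $\mu\ge0$. Update

$$Z\leftarrow Z+\eta z',\qquad \eta=\frac1{4\kappa+\mu}.$$

**Progress.** The function $\phi$ is $2$-Lipschitz and $\phi(0)=0$. We apply the Rademacher bound for $\ell_1$-bounded linear predictors (Shalev-Shwartz & Ben-David, 2014, Chapter 26). With probability $1-\delta'$, simultaneously for all $\|v\|_1\le3$,

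$$(\mathbb E_p-\mathbb E_{\hat p})\,\phi((Kv)_i)\le12\sqrt{2\log(2n+2)/k}+6\sqrt{2\log(2/\delta')/k}.$$

Choose $k=O(\kappa^{-4}\log(n/\delta'))$ so that the right side is at most $\kappa^2$. As $\|z'\|_1\le3$, inequality (4) gives

$$\mathbb E_p\,\phi(g_i)\le3\kappa^2-\kappa\mu-\psi.\tag{5}$$

For every $t\le1$,

$$e^t-1-t\le\max_{|a|\le1}\{at-a^2/4\}.$$

To check this, note that the right side is $t^2$ for $|t|\le1/2$ and $|t|-1/4$ otherwise. The first case is standard. For $t\le-1/2$, use $e^t\le3/4$. On $[1/2,1]$, use convexity and check the endpoints.

Since $\eta g_i\le1$ and $\eta\kappa\le1/4$, it follows that $e^{\eta g_i}\le1+\eta\phi(g_i)$. Together with (5), this gives

$$\frac{W_{\rm new}}W\le1-\kappa+\eta(7\kappa^2-\psi)\le1-\kappa+14\kappa^2\eta\|z'\|_1.$$

The last inequality is immediate when $\|z'\|_1\ge1/2$. Otherwise $\mathbb E_{\hat p}w_i<1/2$, so $\psi\ge\kappa/4\ge7\kappa^2$.

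Run $T=\lceil\log(n+1)/\kappa\rceil$ iterations with $\delta'=\delta/(2T)$. Then

$$\max_i(KZ)_i\le\log W\le\log(n+1)-\kappa T+14\kappa^2\|Z\|_1\le14\kappa^2\|Z\|_1.$$

Normalizing $Z$ gives the required vector. The number $U$ is known because all columns in its support were read. We used $2T$ rounds and $O(nkT)=\tilde O(n\alpha^{-5/2})$ entries, each costing $\tilde O(\alpha^{-2})$ samples. ∎

### B.2 PROOFS OF LEMMA 3.9 AND THEOREM 3.2

**The correction is possible.** Inequality (1) gives $\|U_j-\mathcal TV_j\|\le\alpha$. We show by induction that $\tilde U_j$ exists, lies in $[-1,1]^S$, and satisfies the same bound.

Fix $s$. Consider the intervals imposed in step 3, together with $[-1,1]$ and $[\mathcal TV_j(s)-\alpha,\mathcal TV_j(s)+\alpha]$. They intersect pairwise, by the earlier corrections, the triangle inequality and the contraction property of $\mathcal T$. They therefore have a common point.

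The corrected value lies between $U_j(s)$ and this common point. Both belong to the last two intervals, so the corrected value does too.

**Many states.** If $|S|\ge H$, step 3 gives

$$\|\tilde U_{j+1}-V_{j+1}\|=\|\tilde U_{j+1}-\tilde U_j\|\le\gamma\|\tilde U_j-V_j\|.$$

The algorithm stops within $O(H\log(1/\alpha))$ iterations.

**Few states.** We follow the balancing argument of Chen et al. (2024). For each $s$, the function

$$V\mapsto\operatorname{vol}(\mathcal C_j\cap\Pi_s^+(V))-\operatorname{vol}(\mathcal C_j\cap\Pi_s^-(V))$$

is continuous. It is nonnegative on the face $V(s)=-1$ and nonpositive on the face $V(s)=1$. The Poincaré–Miranda theorem gives a common zero, which is a balanced point. The pyramids partition the space up to null sets, so every iteration halves the volume of $\mathcal C_j$.

Suppose that iterations $1,\dots,I$ do not stop. Define

$$F(v)(s)=\min\Big\{1,\ \min_{j\le I}\big[\tilde U_j(s)+\gamma\|v-V_j\|\big]\Big\}.$$

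This is a $\gamma$-contraction of the cube, and $F(V_j)=\tilde U_j$. Let $\bar v$ be its fixed point. Since $\|\tilde U_j-V_j\|>\alpha$, we have $\|\bar v-V_j\|>\alpha/2$.

Put $\varrho=\alpha/(8H)$, and take any $v$ in the cube with $\|v-\bar v\|\le\varrho$. If $v\in\Pi_s^\sigma(V_j)$, then $\sigma(\bar v-V_j)(s)\ge\|\bar v-V_j\|-2\varrho$. Hence

$$\sigma(\tilde U_j-V_j)(s)\ge(1-\gamma)\|\bar v-V_j\|-2\varrho>0.$$

So $\sigma=\sigma_s$, and $v$ is never discarded. Such points have volume at least $\varrho^{|S|}$. Therefore $2^{|S|-I}\ge\varrho^{|S|}$, which gives $I\le|S|\log_2(16H/\alpha)$.

**The output.** At termination,

$$\|U_j-V_j\|\le\|U_j-\tilde U_j\|+\alpha\le3\alpha.$$

By (1), $x_s^\top M_s^{V_j}\le V_j(s)+4\alpha$ and $M_s^{V_j}y_s\ge V_j(s)-4\alpha$ in every coordinate. Iterating the Bellman operators gives

$$V^{x,y'}\le V_j+4\alpha H,\qquad V^{x',y}\ge V_j-4\alpha H$$

for all $x',y'$. Thus $\mathrm{Gap}(x,y)\le8\alpha H=\varepsilon$, proving Lemma 3.9.

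For Theorem 3.2, note that $(1-\gamma)r+\gamma V_j(s')$ is an unbiased sample of $M_s^{V_j}(a,b)$ in $[-1,1]$. Divide $\delta$ among all states and all iterations allowed by Lemma 3.9, and apply Lemma 3.8. If a correction is infeasible or the iteration bound is exceeded, stop with arbitrary policies. Multiplying the costs in the two lemmas proves the theorem. ∎

## C STEADY-STATE SAMPLING

In the model of [E], a sample consists of a state drawn from the stationary distribution of a chosen policy pair, followed by one transition.

**Lower bound.** In our hard games, a stationary state is obtained by starting from $\mathcal U$ and taking $\tau$ steps of $P_0$, where $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Draw $\tau$ first. For each of $\tau+1$ steps and each state, draw an action pair from the policies and query its exact transition distribution.

These queries fit in one round and suffice to simulate the sample. Their expected number is $H|S|$. Theorem 3.1 therefore applies with $\Lambda$ multiplied by $H|S|$, which changes only logarithmic factors.

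**Upper bound.** Under Assumption 1, play the constant policies $a,b$ for $\lceil\underline\rho^{-1}\log(1/\delta')\rceil$ samples and keep the first one drawn at $s$. This simulates the query $(s,a,b)$ with probability at least $1-\delta'$, without adding rounds. Theorem 3.2 follows with an additional factor $\tilde O(1/\underline\rho)$ in samples.

If the etiquette also supplies a common random seed, both agents can run Algorithm 1 from the states and rewards they observe, without observing each other's actions.
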